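# THE UNAVOIDABLE SUB-FUNCTIONS OF A NEURAL POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural decomposition discovers options by masking a trained ReLU policy, so that each neuron is switched off, made linear, or left alone. A network with $N$ neurons has $3^N$ masks. However, many networks compute the same policy, and a sub-function of one need not occur in another. In this paper, we determine exactly which sub-functions belong to the policy itself. A function is a sub-function of every network computing $f$ if and only if it is a *default call*: either $f$, or the response of $f$ when the observation is blended into a fixed default observation. The main step is a polynomial-time compiler that turns any network into an equivalent one in which every mask agrees with a single default call wherever it does not raise an alarm. There is no restriction on depth, dimension, or the number of masked neurons, and the characterization extends to weight pruning. We also classify all alarm-free libraries of a policy, show that its unavoidable library has polynomial size at fixed depth and dimension, and give two equivalent networks whose best options differ exponentially in Levin loss.

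## 1 INTRODUCTION

An agent that has solved one task should be able to reuse parts of its solution in the next. If the solution is a program, its subroutines are natural candidates. If it is a neural network, we first have to decide what its parts are.

Alikhasi & Lelis (2024) proposed to use the sub-trees of a decision tree equivalent to the network, and their method, Dec-Options, turns these into options (Sutton et al., 1999). DIDEC (Anonymous, n.d.) identifies the sub-trees with three-state masks over the neurons and searches for masks by gradient descent. It also learns default inputs, which let the agent act as if it were in a familiar situation. Its authors observe that default inputs might make neuron masks unnecessary, and they compare the two empirically.

Both methods rest on the premise that a network that computes a policy contains useful parts of that policy. Yet the return on a task depends only on the function computed, while masks act on its implementation. This leaves a basic question open. *Which sub-functions are guaranteed to be present, given only the function that the network computes?*

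We answer this question completely. Choose a default observation $p$, move from it a short distance toward the actual observation, and magnify the change in the network's output. The resulting function of the observation is a *default call*. We count the undivided policy as a default call too. A standard argument shows that every implementation contains all default calls. Our main theorem is the converse: **nothing else is contained in every implementation.** A default call takes two forward passes and no access to the weights, so every guarantee that neuron masks can offer is already available from a black box.

To prove the converse, we *seal* the network by adding neurons that compute the zero function in redundant ways. A mask can alter all of these neurons as well. We show that a mask that preserves the redundancy must either leave the original computation intact or encode an accepting run of a Boolean circuit. The circuit checks that the mask describes an actual observation. This keeps the sealed network polynomial in size, even when the policy has exponentially many linear regions.

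The same construction shows that closure under default calls is the only structural constraint on a library of sub-functions. It also identifies the part of the $3^N$ search space that is intrinsic to the policy. For example, the unavoidable sub-functions of a network that plans optimally in an MDP are exactly the planners for the MDPs obtained by forbidding actions.

## 2 PROBLEM FORMULATION

Observations lie in $O=[-1,1]^d$. A *network* is a fully connected feedforward ReLU network with at least one hidden layer and an affine output layer. Its $m$ outputs may be action logits, continuous actions, or values. A network is an *implementation* of $f:O\to\mathbb R^m$ if it equals $f$ on all of $O$.

A *mask* $M$ gives each hidden neuron one of three states. With pre-activation $z$, the neuron returns $0$ if it is **inactive**, $z$ if it is **active**, and $\mathrm{ReLU}(z)$ if it is **live**. The function $F_M$ computed by a network $F$ under $M$ is a *sub-function* of $F$. These are DIDEC's neuron masks.

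An *extended mask* may also delete any weights, that is, set them to zero. Biases are not deleted. For $Z\subseteq\{1,\dots,d\}$, we write $x^Z$ for $x$ with the coordinates in $Z$ set to zero.

DIDEC's input masks overwrite some coordinates of the observation, so they only change the point at which $F_M$ is evaluated. Theorems 2 and 3 below hold point by point and therefore apply to the overwritten observation as well.

**Definition 1.** *A function is an* unavoidable sub-function *of $f$ if it is a sub-function of every implementation of $f$.*

Weights may be arbitrary reals. Statements about running time assume rational weights and are in terms of their total bit length.

## 3 DEFAULT CALLS

**Definition 2.** *For $p\in O$, let*
$$f_p(x)=\lim_{\varepsilon\downarrow0}\frac{f\big((1-\varepsilon)p+\varepsilon x\big)-(1-\varepsilon)f(p)}{\varepsilon}.$$
*The* default calls *of $f$ are the members of $\mathrm{Def}(f)=\{f\}\cup\{f_p:p\in O\}$.*

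If $p$ is interior to a linear region, then $f_p$ is affine. If many regions meet at $p$, then $f_p$ retains all the decisions that separate them. The following lemma is the usual rule for directional derivatives of piecewise-linear programs (see Griewank, 2013), stated in terms of masks.

**Lemma 1.** *Let $h=F_M$ and $p\in O$. Make each live neuron active if its pre-activation at $p$ is positive and inactive if it is negative, and leave it live if it is zero. The resulting mask computes $h_p$.*

*Proof.* Fix $x$ and put $x_\varepsilon=(1-\varepsilon)p+\varepsilon x$. Let $v$ be any value computed under $M$, and let $v'$ be the corresponding value under the new mask. We claim that, for all small $\varepsilon>0$,
$$v(x_\varepsilon)=(1-\varepsilon)v(p)+\varepsilon v'(x).$$
This holds for the inputs. It is preserved by affine combinations and by neurons that $M$ makes active or inactive. A live neuron with $z(p)\neq0$ keeps its sign at $x_\varepsilon$, so it acts as its new state prescribes. If $z(p)=0$, it returns $\mathrm{ReLU}(\varepsilon z'(x))=\varepsilon\,\mathrm{ReLU}(z'(x))$. The claim follows by induction, and for the outputs it proves the lemma. □

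In particular, the limit in Definition 2 is attained at a positive $\varepsilon$. Taking all neurons live shows that $\mathrm{Def}(f)$ is finite and that its members are unavoidable. Our main result says that there are no others.

**Theorem 1.** *Let $f$ be computed by a network. The unavoidable sub-functions of $f$ are exactly its default calls. The functions obtainable from every implementation of $f$ by extended masks are exactly the functions $x\mapsto h(x^Z)$, with $h\in\mathrm{Def}(f)$ and $Z\subseteq\{1,\dots,d\}$.*

## 4 SEALED NETWORKS

In general, no implementation has only default calls as sub-functions. Switching off the last hidden layer always gives a constant, while $|x|$ has no constant default call. We instead arrange that every other behavior is exposed wherever it occurs.

### 4.1 Networks with Alarms

Consider networks with outputs $(y,e)\in\mathbb R^m\times\mathbb R^q$. A mask *raises an alarm* at $x$ if $e_M(x)\ne0$.

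**Theorem 2.** *Let $f^0,\dots,f^r:O\to\mathbb R^m$ be computed by given networks, and let $\mathcal H=\bigcup_j\mathrm{Def}(f^j)$. There is a network with outputs $(y,e)$ that has the following properties.*

1. *Unmasked, it computes $(f^0,0)$.*
2. *For each $h\in\mathcal H$, some mask computes $(h,0)$.*
3. *For each extended mask $M$ that keeps the output weights, there are $h\in\mathcal H$ and $Z$ such that*
$$e_M(x)=0\ \Longrightarrow\ y_M(x)=h(x^Z)\qquad\text{for all }x\in O.$$
*If $M$ deletes no weights, then $Z=\emptyset$.*
4. *If such a mask makes a neuron of the last hidden layer inactive, it raises an alarm at every $x$.*

*For rational weights, the network can be constructed in polynomial time.*

In item 3, one function $h$ serves for all $x$. A mask cannot combine different default calls on different observations, even if it is allowed to raise alarms everywhere else. We prove Theorem 2 in Section 5 and Appendices A and B.

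### 4.2 Removing the Alarm Outputs

The alarms can be absorbed into the ordinary outputs.

**Theorem 3.** *Take the network of Theorem 2, a finite set $D\subset O$, a vector $\xi\in\mathbb R^m$, and $K>0$. There is a linear form $J$ such that $F=y+J(e)\xi$ is an implementation of $f^0$ with the following property. For $M,h,Z$ as in item 3 and every $x\in D$, either $e_M(x)=0$ and $F_M(x)=h(x^Z)$, or*
$$|J(e_M(x))|\ge K+2\|y_M(x)\|_\infty.$$
*If the data are rational and $D=O\cap2^{-b}\mathbb Z^d$, the construction takes time polynomial in $b$ and the bit length of the data.*

*Proof.* There are finitely many pairs $(M,x)$ with $x\in D$. Over these pairs, let $H$ bound all coordinates of $y_M(x)$ and $e_M(x)$ in magnitude. Let $\eta>0$ be a lower bound on the magnitude of the nonzero coordinates of $e_M(x)$. Choose $\theta\ge1$ with $\theta\eta\ge(q+2)H+K$, and put $J(e)=\sum_{i=1}^q\theta^ie_i$. If $i$ is the last nonzero coordinate of $e_M(x)$, then
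$$|J(e_M(x))|\ge\theta^{i-1}(\theta\eta-qH)\ge K+2H.$$
For the complexity bound, let $Q$ be a common denominator of the parameters and $L$ the number of affine layers. Every masked value on $D$ is an integer multiple of $2^{-b}Q^{-L}$, which gives $\eta$. Bounding values layer by layer gives an $H$ of polynomial bit length. □

Two choices of $\xi$ are useful. If $\xi=(1,\dots,1)$, an alarm gives every output magnitude at least $K$. If $\xi$ is $+1$ on one action, $-1$ on another, and zero elsewhere, an alarm makes one of these two logits exceed all other logits by at least $K$. Choosing "turn left" and "turn right", for instance, leaves each masked greedy policy only two behaviors on $D$: follow its default call, or turn in place.

*Proof of Theorem 1.* Let $\mathcal U$ be the finite set of functions claimed in either part of the theorem. Lemma 1 shows that its members occur in every implementation. For the second part, we also delete all weights leaving the inputs in $Z$.

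Let $g\notin\mathcal U$. Choose a finite $D$ containing, for each member of $\mathcal U$, a point where it differs from $g$. Apply Theorem 3 with $r=0$, $f^0=f$, $\xi=(1,\dots,1)$, and $K>\max_{x\in D}\|g(x)\|_\infty$. A mask that keeps the output weights is associated with one member of $\mathcal U$. At the point chosen for that member, the output either equals that member or has magnitude at least $K$. In both cases it differs from $g$.

Suppose instead that the mask deletes weights entering output $i$. For that output, this is the same as keeping the output weights and making the corresponding neurons inactive. By item 4 and Theorem 3, output $i$ has magnitude at least $K$ throughout $D$. Thus no mask computes $g$. □

## 5 SEALING A NETWORK

We first seal a single function $f$ in a model that allows connections between any two layers.

### 5.1 Motivating Example

Let $f=v_1+v_2$, where $v_1=\mathrm{ReLU}(x-\frac12)$ and $v_2=\mathrm{ReLU}(-x-\frac12)$. Making both neurons active gives the constant $-1$, which is not a default call. The mask exploits a combination of states that no observation produces.

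Since $v_1$ and $v_2$ are never positive together, $\mathrm{ReLU}(v_1-v_2)-v_1$ is identically zero. Add it as an alarm. Under the mask above, at $x=0$ we have $v_1=v_2=-\frac12$. The new neuron then returns zero in all three states, so the alarm is raised.

For a general network, we cannot list the impossible combinations, because there may be exponentially many. We will use pairwise tests of this kind to force the mask to verify its own combination.

### 5.2 Programs and Guards

A *program* is a list of signals. The first $d$ are the coordinates of $x$. Each later signal is a neuron $\mathrm{ReLU}(z)$, where $z$ is an *expression*, meaning an affine combination of earlier signals. A program has output expressions and *checks*, which are expressions that vanish on $O$ when nothing is masked. We write
$$\min(\alpha,\beta)=\alpha-\mathrm{ReLU}(\alpha-\beta),\qquad\max(\alpha,\beta)=\alpha+\beta-\min(\alpha,\beta).$$

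Symbols without hats refer to unmasked values. Given a mask, let $X\subseteq O$ be the set on which all masked checks vanish. Let $\hat\alpha$ be the masked value of $\alpha$, as a function on $X$. Affine relations that hold between expressions by definition also hold between their masked values. We call $\alpha$ *negative* if $\hat\alpha(x)<0$ for some $x\in X$.

Suppose that $\alpha,\beta\ge0$ and $\alpha\beta=0$ on $O$. The *guard* $G(\alpha,\beta)$ consists of a new neuron $t=\mathrm{ReLU}(\alpha-\beta)$ and the check $t-\alpha$.

**Lemma 2.** *If a program contains $G(\alpha,\beta)$ and $\alpha$ is negative, then $\hat\beta=0$ on all of $X$.*

*Proof.* On $X$ we have $\hat t=\hat\alpha$. Only an active neuron can return a negative value, so $t$ is active. Hence $\hat\alpha=\hat\alpha-\hat\beta$ on $X$. □

### 5.3 Gaps Certify Observations

Let the given network for $f$, which we call the *base network*, have neurons $v_i=\mathrm{ReLU}(z_i)$ for $1\le i\le N$. Put $n=2N$ and define the expressions
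$$u_i=v_i,\qquad u_{N+i}=v_i-z_i.$$
These are the positive and negative parts of $z_i$. We call $i$ and $N+i$ partners, and write $\bar j$ for the partner of $j$. On $O$ we have $u_j\ge0$ and $u_ju_{\bar j}=0$.

Let $\mathrm{supp}(x)=\{j:u_j(x)>0\}$. A set $S\subseteq\{1,\dots,n\}$ is *realizable* if $S=\mathrm{supp}(p)$ for some $p\in O$.

**Lemma 3.** *There is $C\ge2$ such that a nonempty set $S$ is realizable whenever some $x\in O$ satisfies*
$$\min_{j\in S}u_j(x)>C\max_{j\notin S}u_j(x),$$
*where an empty maximum is zero. For rational weights, such a $C$ can be computed in polynomial time.*

*Proof.* Each assignment of active or inactive to all base neurons makes every $z_i$ affine. Requiring $z_i\ge0$ for active neurons and $z_i\le0$ for inactive neurons defines a polytope in $O$. On this polytope the assignment gives the unmasked values, so all $u_j$ are affine there. These polytopes cover $O$.

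Choose $0<\eta\le U$ so that all positive values of the $u_j$ at vertices of these polytopes lie in $[\eta,U]$. Put $C=(d+1)U/\eta$. For rational weights, Cramer's rule gives explicit choices of $\eta$ and $U$ with polynomial bit length.

Write $x=\sum_t\lambda_tp_t$ as a convex combination of at most $d+1$ vertices of one polytope, and let $\mu=\max_{j\notin S}u_j(x)$. Call $p_t$ *good* if $\mathrm{supp}(p_t)\subseteq S$. Every other vertex has $\lambda_t\le\mu/\eta$. The other vertices therefore contribute at most $C\mu$ to any $u_j(x)$. Hence each $j\in S$ is in the support of a good vertex, and the average of the good vertices has support exactly $S$. □

Fix a Boolean circuit $\Gamma$, with NOT gates and binary AND gates, that receives the indicator vector of $S$ and decides whether $S$ is realizable. We identify its input gates with the indices $j$ and call its output gate $\omega$.

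### 5.4 Splitting Neurons into Shares

Start with the base network. Using $O(n^2)$ min and max operations, sort the $u_j$ into $s_1\ge\dots\ge s_n$, and put $s_{n+1}=0$. Define
$$\delta_k=\mathrm{ReLU}(s_k-Cs_{k+1}),\qquad\delta_{k,j}=\min\big(\delta_k,\mathrm{ReLU}(u_j-s_{k+1})\big).$$

Where $\delta_k(x)>0$, the set $S_k(x)$ of indices of the $k$ largest values is well defined. It is contained in $\mathrm{supp}(x)$, and it is realizable by Lemma 3. If $l\le k$ and both sets are defined, then $S_l(x)\subseteq S_k(x)$. Moreover, $\delta_{k,j}=\delta_k$ where $\delta_k>0$ and $j\in S_k$, and $\delta_{k,j}=0$ elsewhere.

We claim that
$$u_j\le C^n\sum_{l=1}^n\delta_{l,j}\qquad\text{on }O.\tag{1}$$
At a given $x$, choose $k$ with $u_j=s_k$. Iterating $s_l\le\delta_l+Cs_{l+1}$ gives $u_j\le\sum_{l\ge k}C^{l-k}\delta_l$. If $l\ge k$ and $\delta_l>0$, then $j\in S_l$, so $\delta_l=\delta_{l,j}$. This proves (1).

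Define expressions $c_{j,0}=0$, $c_{j,n}=u_j$, and
$$c_{j,k}=\min\Big(u_j,\ C^n\sum_{l\le k}\delta_{l,j}\Big)\qquad(0<k<n).$$
We call $a_{j,k}=c_{j,k}-c_{j,k-1}$ a *share of level $k$*. Then
$$u_j=\sum_{k=1}^na_{j,k}\ \text{ as expressions},\qquad0\le a_{j,k}\le C^n\delta_{k,j}\ \text{ on }O,\tag{2}$$
where the upper bound for $k=n$ uses (1).

Each share runs its own copy of $\Gamma$, using its value to represent "true". For a share $a$ of level $k$, define an expression $a[\gamma]$ for every gate $\gamma$ by
$$a[j]=\min(a,C^n\delta_{k,j}),\qquad a[\neg\gamma]=a-a[\gamma],\qquad a[\gamma\wedge\gamma']=\min(a[\gamma],a[\gamma']).$$
We also use the notation $a[\neg\gamma]$ when $\neg\gamma$ is not itself a gate. By (2) and induction, $a[\gamma]=a$ where $a>0$ and $\gamma$ is true on $S_k(x)$, and $a[\gamma]=0$ elsewhere.

For each share $a$, with $k$ its level, add the following guards.

- **(G1)** $G(a[\gamma],a[\neg\gamma])$ and $G(a[\neg\gamma],a[\gamma])$, for every gate $\gamma$.
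- **(G2)** $G(a[\gamma],a[\neg\gamma'])$, for every AND gate $\gamma$ and each of its arguments $\gamma'$.
- **(G3)** $G(a,a[\neg\omega])$.
- **(G4)** $G(a[j],u_{\bar j})$, for every $j$.
- **(G5)** $G(a[\neg j],a_{j,l})$, for every $j$ and every $l\le k$.

All these expressions are nonnegative on $O$, and we must check that the two in each guard are never positive together. For (G1) and (G2), this follows from the meaning of the gates. For (G3), $a[\neg\omega]=0$ because $S_k(x)$ is realizable wherever $a>0$. For (G4), $a[j]>0$ implies $u_j>0$. For (G5), positivity of both would put $j$ in $S_l(x)$ but not in $S_k(x)$.

This completes the *sealed program* for $f$. Its outputs are those of the base network, and its checks are those of the guards.

### 5.5 From Masks to Default Calls

**Lemma 4.** *For every mask of the sealed program, there is $h\in\mathrm{Def}(f)$ such that the masked output equals $h$ on $X$.*

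*Proof.* Under any mask, $\hat v_i(x)\in\{0,\hat z_i(x)\}$. Consequently,
$$\hat u_i\ge0\ \text{ and }\ \hat u_{N+i}\ge0\quad\Longrightarrow\quad\hat v_i=\mathrm{ReLU}(\hat z_i).\tag{3}$$
If no share is negative, then all $\hat u_j\ge0$ by (2). By (3), the base network computes its unmasked values on $X$, and we take $h=f$.

Otherwise, choose a negative share $a$ whose level $k$ is as large as possible.

*The share assigns a truth value to each gate.* Since $a=a[\gamma]+a[\neg\gamma]$, one of the two summands is negative. By (G1) and Lemma 2, the other vanishes on $X$. Thus $\hat a[\gamma]$ is either the nonzero function $\hat a$ or the zero function. Put $\tau(\gamma)=1$ in the first case and $\tau(\gamma)=0$ in the second.

*These values form an accepting run of $\Gamma$.* NOT gates are respected by definition. Let $\gamma$ be an AND gate. If $\tau(\gamma)=1$, then $a[\gamma]$ is negative, so (G2) gives both arguments the value $1$. Conversely, if both arguments have value $1$, the neuron computing their minimum has pre-activation zero on $X$. It returns zero in every state, so $\hat a[\gamma]=\hat a$. Finally, (G3) gives $\tau(\omega)=1$. Hence $S=\{j:\tau(j)=1\}$ is realizable. Choose $p$ with $\mathrm{supp}(p)=S$.

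*The base network follows $p$.* If $j\in S$, then $a[j]$ is negative, so (G4) gives
$$\hat u_{\bar j}=0.\tag{4}$$
If $j\notin S$, then $a[\neg j]$ is negative, so (G5) gives $\hat a_{j,l}=0$ for all $l\le k$. For $l>k$, we have $\hat a_{j,l}\ge0$ by the choice of $k$. Summing over $l$ gives
$$\hat u_j\ge0.\tag{5}$$

Now consider base neuron $i$.

- If $z_i(p)>0$, then $i\in S$, and (4) gives $\hat v_i=\hat z_i$.
- If $z_i(p)<0$, then $N+i\in S$, and (4) gives $\hat v_i=0$.
- If $z_i(p)=0$, then neither index is in $S$, and (5) and (3) give $\hat v_i=\mathrm{ReLU}(\hat z_i)$.

These are the equations of the mask in Lemma 1. The output therefore equals $f_p$ on $X$. □

### 5.6 Running Time

For rational weights, realizability reduces to linear programming. We reject $S$ if it contains two partners. Otherwise, $S$ prescribes the sign of every $z_i$, and under these signs each $z_i$ is a known affine function. It remains to solve a system of linear equations and inequalities, with a common slack variable for the strict ones. This takes polynomial time (Schrijver, 1986), so $\Gamma$ can be constructed in polynomial time (Arora & Barak, 2009, Chapter 6).

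There are $n^2$ shares, each requiring $O(|\Gamma|+n^2)$ neurons. The sealed program thus has $O(N^2(|\Gamma|+N^2))$ neurons, and its coefficients have polynomial bit length. Appendix A combines the sealed programs for $f^0,\dots,f^r$. Appendix B converts the result into a fully connected network and completes the proof of Theorem 2.

## 6 RELATED WORK

**Options** Dec-Options enumerates the sub-functions of one given network (Alikhasi & Lelis, 2024), and DIDEC searches them by gradient descent (Anonymous, n.d.). We take the three-state masks and the idea of default inputs from DIDEC. Our default calls blend the whole observation with a default, whereas DIDEC overwrites selected coordinates. We know of no earlier characterization of the sub-functions common to all implementations.

**Masking Networks** Masks are used for transfer (Wortsman et al., 2020) and for locating modules (Csordás et al., 2021), and fixing neurons of constant sign is a standard compression step (Serra et al., 2021). Strong lottery ticket theorems show that pruning a large random network can produce many functions (Malach et al., 2020). Theorem 1 concerns what can be obtained from every network with a given behavior.

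**Equivalent Networks** Sundararajan et al. (2017) proposed implementation invariance as an axiom for attribution, and Méloux et al. (2025) showed experimentally that mechanistic explanations need not be unique. Wang & Jiang (2027) bound how much function-preserving changes of basis can help sparse weight edits. The closest compiler we know is that of Goldwasser et al. (2022), which produces an equivalent network that gradient descent leaves unchanged. That guarantee concerns local updates, while Theorem 2 covers every mask, however it is found.

**Tamper Detection** Duplication and consistency checks are classical (Anderson & Metze, 1973). Ishai et al. (2006) protect Boolean circuits against unboundedly many resets, or boundedly many general faults per clock cycle. The form of item 3 in Theorem 2 resembles non-malleability (Dziembowski et al., 2010). In our setting, Lemma 1 makes some nontrivial changes undetectable, and the problem is to detect all the others.

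**Proof Techniques** Section 5 was suggested by the fact that a linear functional that preserves disjointness is concentrated at one point (see Jarosz, 1990). Lemma 3 is a rounding argument in the tradition of Hoffman (1952). The shares and guarded circuits extend the first idea to live neurons using only polynomially many tests.

## 7 CONSEQUENCES FOR OPTION DISCOVERY

### 7.1 Possible Libraries

For a network computing $(f,0)$, its *alarm-free library* is the set of functions $y_M$, over masks $M$ with $e_M=0$ on $O$.

**Corollary 1.** *A set $\mathcal H$ of functions computed by networks is the alarm-free library of a network computing $(f,0)$ if and only if it is finite, contains $f$, and is closed under default calls.*

*Proof.* There are finitely many masks, and the all-live mask gives $f$. If $(h,0)$ is a sub-function, then so is $(h_p,0)$, by Lemma 1. Conversely, apply Theorem 2 to the members of $\mathcal H$, with $f^0=f$. □

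Allowing approximation does not enlarge what decomposition can guarantee.

**Corollary 2.** *For every finite $D\subset O$ and every target $g:D\to\mathbb R^m$,*
$$\max_{F\text{ implementing }f}\ \min_M\sum_{x\in D}\|F_M(x)-g(x)\|^2=\min_{h\in\mathrm{Def}(f)}\sum_{x\in D}\|h(x)-g(x)\|^2.$$

*Proof.* Lemma 1 gives "$\le$" for every $F$. For equality, apply Theorem 3 with $r=0$, $\xi=(1,\dots,1)$, and $K$ so large that a single alarm costs more than the right-hand side. □

### 7.2 Size of the Unavoidable Library

Alikhasi & Lelis (2024) count $\sum_{i=0}^n\binom ni2^i$ sub-trees for $n$ neurons. For unavoidable sub-functions, the same sum stops at the observation dimension. Let
$$B(n,d)=\sum_{i=0}^d\binom ni2^i\le(2n+1)^d.$$

**Corollary 3.** *If $f$ has an implementation with hidden widths $n_1,\dots,n_L$, then it has at most $1+\prod_lB(n_l,d)$ unavoidable sub-functions. Masks for all of them can be listed in time polynomial in this bound and the bit length of the network.*

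*Proof.* By Lemma 1, $f_p$ is determined by the signs of the pre-activations at $p$. Any $n$ affine functions on $\mathbb R^d$ have at most $B(n,d)$ sign vectors (cf. Buck, 1943). Indeed, a new hyperplane splits only the sign classes it meets, each into at most three, and $B(n,d)=B(n-1,d)+2B(n-1,d-1)$. Once the signs in earlier layers are fixed, the next layer is affine, so the bounds multiply. To list the masks, extend sign vectors one neuron at a time and discard infeasible ones by linear programming. □

At fixed depth and dimension, the exponential size of the search space is therefore due entirely to masks that give duplicate or implementation-dependent functions. At the other extreme, consider one hidden layer with zero biases and linearly independent weight vectors. Every sign vector occurs near the origin, so every sub-function is a default call.

### 7.3 Optimal Planners

Fix the transitions of a finite discounted MDP and an initial distribution with full support. Let $f(x)$ be the optimal expected return when the reward vector is $x$.

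**Corollary 4.** *The unavoidable sub-functions of $f$ are exactly the optimal-return functions of the MDPs obtained by forbidding state-action pairs while leaving at least one action in every state.*

*Proof.* We have $f(x)=\max_{\mu\in P}\langle\mu,x\rangle$, where the polytope $P$ of occupancy measures is defined by flow equations and $\mu\ge0$ (Puterman, 1994). By Definition 2, $f_p$ is the same maximum taken over the face of $P$ that maximizes $\langle\mu,p\rangle$. Every face is obtained by setting some coordinates of $\mu$ to zero, and it is nonempty exactly when every state keeps an action. Each such face is selected by taking $p=-1$ on the forbidden pairs and $p=0$ elsewhere. Now apply Theorem 1. □

### 7.4 Levin Loss

In Dec-Options and DIDEC, an option runs a sub-function for a fixed number of steps. We let it act greedily, with ties going to the lowest index. A library $\Omega$ is scored by its Levin loss (Orseau et al., 2018). On a trajectory of length $T$, this is $T(m+|\Omega|)^\kappa$, where $\kappa$ is the fewest actions and option calls that reproduce the trajectory.

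**Corollary 5.** *For each $T=2^k$ with $k\ge1$, there are a trajectory of length $T$ and two implementations of one policy, both of size polynomial in $k$, with the following property. The first has a library with Levin loss $5T$. Every library obtained from the second by neuron and input masks has Levin loss at least $T\,4^{T/3}$.*

*Proof.* Let $d=1$ and $\phi(x)=2\,\mathrm{ReLU}(x)+2\,\mathrm{ReLU}(-x)-1$. At $x_t=-1+2t/T$, the $k$-fold composition satisfies $\phi^k(x_t)=(-1)^t$. The trajectory visits $x_0,\dots,x_{T-1}$ and takes actions $1,2,1,2,\dots$. The policy has logits
$$f=(\phi^{k+1},-\phi^{k+1},-2,-2).$$

The first implementation has $k+1$ layers of two neurons. In its last layer, make the first neuron active and the second inactive. The first logit becomes $2\phi^k-1$, so a single option reproduces the trajectory.

The second implementation comes from Theorem 3 with $r=0$, $b=k$, $K=1$, and $\xi=(0,0,1,-1)$. An option that overwrites the only input takes a constant action and covers at most one step. Any other option must avoid alarms on the steps it covers, since an alarm selects action 3 or 4. On those steps it agrees with a default call.

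The call $f$ always takes action 1 on the trajectory. A call $f_p$ has logits $(\psi,-\psi,-2,-2)$, where $\psi$ has at most one breakpoint and is therefore convex or concave. One of the sets $\{\psi\ge0\}$ and $\{\psi<0\}$ is then an interval, so the action cannot alternate over four consecutive observations. Hence $\kappa\ge T/3$. □

## 8 CONCLUSIONS

We have shown that the sub-functions a policy is guaranteed to contain are exactly its default calls. Every other sub-function can be removed without changing the policy, and the sealing construction has polynomial overhead. In this sense, default observations do make neuron masks unnecessary. Any guarantee that masks recover more must use properties of the architecture or of the training process.

The results are worst-case over implementations. Sealed networks are deep, have large weights, and rely on exact arithmetic, and we do not claim that ordinary training produces them. The action-level version of Theorem 3 reserves two actions for alarms, so it does not exclude skills that use those actions. Soft masks and the replacement of neurons by learned constants are not covered.

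## References

Mahdi Alikhasi and Levi Lelis. Unveiling options with neural decomposition. In *ICLR*, 2024.

Douglas A. Anderson and Gernot Metze. Design of totally self-checking check circuits for m-out-of-n codes. *IEEE Transactions on Computers*, 1973.

Anonymous. Option discovery via differentiable neural decomposition. Manuscript under double-blind review, n.d.

Sanjeev Arora and Boaz Barak. *Computational Complexity: A Modern Approach*. Cambridge University Press, 2009.

R. C. Buck. Partition of space. *American Mathematical Monthly*, 1943.

Róbert Csordás, Sjoerd van Steenkiste, and Jürgen Schmidhuber. Are neural nets modular? Inspecting functional modularity through differentiable weight masks. In *ICLR*, 2021.

Stefan Dziembowski, Krzysztof Pietrzak, and Daniel Wichs. Non-malleable codes. In *Innovations in Computer Science*, 2010.

Shafi Goldwasser, Michael P. Kim, Vinod Vaikuntanathan, and Or Zamir. Planting undetectable backdoors in machine learning models. In *FOCS*, 2022.

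Andreas Griewank. On stable piecewise linearization and generalized algorithmic differentiation. *Optimization Methods and Software*, 2013.

Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 1952.

Yuval Ishai, Manoj Prabhakaran, Amit Sahai, and David Wagner. Private circuits II: Keeping secrets in tamperable circuits. In *EUROCRYPT*, 2006.

Krzysztof Jarosz. Automatic continuity of separating linear isomorphisms. *Canadian Mathematical Bulletin*, 1990.

Eran Malach, Gilad Yehudai, Shai Shalev-Shwartz, and Ohad Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. In *ICML*, 2020.

Maxime Méloux, Silviu Maniu, François Portet, and Maxime Peyrard. Everything, everywhere, all at once: Is mechanistic interpretability identifiable? In *ICLR*, 2025.

Laurent Orseau, Levi Lelis, Tor Lattimore, and Théophane Weber. Single-agent policy tree search with guarantees. In *NeurIPS*, 2018.

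Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

Thiago Serra, Xin Yu, Abhinav Kumar, and Srikumar Ramalingam. Scaling up exact neural network compression by ReLU stability. In *NeurIPS*, 2021.

Mukund Sundararajan, Ankur Taly, and Qiqi Yan. Axiomatic attribution for deep networks. In *ICML*, 2017.

Richard S. Sutton, Doina Precup, and Satinder Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.

Zixi Wang and Houru Jiang. How programmable is a neural network? A theory of sparse weight editing. arXiv:2612.41978, 2027.

Mitchell Wortsman et al. Supermasks in superposition. In *NeurIPS*, 2020.

## A Selecting Among Several Programs

**Lemma 5.** *There is a program that computes $f^0$ and has the following properties. For each $j$, some mask computes $f^j$ with all checks zero on $O$. Under every mask, the output agrees on $X$ with one member of $\bigcup_j\mathrm{Def}(f^j)$.*

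*Proof.* Run the sealed programs for $f^0,\dots,f^r$ on the same input. Let $R$ strictly bound the magnitude of their outputs, under all masks and on all of $O$. Add the selectors
$$\sigma_0=\mathrm{ReLU}(1),\qquad\sigma_j=-\mathrm{ReLU}(-1)\quad(j\ge1),$$
each with its own neuron, and the check $\sum_j\sigma_j-1$. Unmasked, only $\sigma_0$ equals $1$. Under a mask, each selector is a constant in $\{0,1\}$, and every choice of these constants is possible.

For each $j$ and each output coordinate $w$ of program $j$, add the neurons
$$t=\mathrm{ReLU}\big(w+2R(2\sigma_j-1)\big),\qquad t'=\mathrm{ReLU}\big(w+4R(2\sigma_j-1)\big),$$
and the check $t'-t-2R\sigma_j$. If both neurons are live, this check vanishes and
$$t-2R\sigma_j=\sigma_jw.\tag{6}$$

Equation (6) also holds for the masked values wherever the check vanishes. Each neuron returns either zero or its pre-activation, and $|w|<R$. If $\sigma_j=1$, the possible values of $t'-t$ are $0$, $w+4R$, $-w-2R$, and $2R$. The check therefore forces $t=w+2R$. If $\sigma_j=0$, the possible values are $0$, $w-4R$, $2R-w$, and $-2R$, and the check forces $t=0$.

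Define each output coordinate as the sum over $j$ of the left-hand side of (6). A mask that changes only the selectors can produce any $f^j$. Under an arbitrary mask with $X\neq\emptyset$, exactly one selector equals $1$. The output on $X$ is then that of the selected program, to which Lemma 4 applies. □

## B From Programs to Fully Connected Networks

A fully connected network has to carry signals from layer to layer, and the neurons that carry them can also be masked. We protect them by running two copies of the program with different offsets.

*Proof of Theorem 2.* Take the program of Lemma 5. Denote its signals by $v_1,\dots,v_\ell$, with pre-activations $z_j=b_j+\sum_{i<j}w_{ji}v_i$ for $j>d$. Choose $R\ge1$ so that $|v_j|,|z_j|\le R$ on $O$ under every mask, and so that every nonzero $|w_{ji}|$ lies in $[1/R,R]$. Put $\Lambda=7\ell R^3$, and give signal $j$ in copy $\rho\in\{1,2\}$ the offset
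$$\beta_j^\rho=\Lambda^{j+(\rho-1)\ell}.$$

**Construction.** In each copy, signal $j$ is carried by a *rail*, which is a chain with one neuron per layer. For $j\le d$, the rail starts in the first hidden layer with $\mathrm{ReLU}(x_j+\beta_j^\rho)$. For each $j>d$ in turn, add two layers. The first contains the *work neuron*
$$t_j^\rho=\mathrm{ReLU}\Big(b_j+\sum_{i<j}w_{ji}(r_i^\rho-\beta_i^\rho)\Big),$$
where $r_i^\rho$ is the neuron of rail $i$ in the preceding layer. The second starts rail $j$ with $\mathrm{ReLU}(t_j^\rho+\beta_j^\rho)$.

Once started, a rail continues through all later hidden layers with weight $1$ and bias $0$. All other hidden weights are zero. The last hidden layer consists of the ends of the rails.

Let $\tilde v_j^\rho$ be the value at the end of rail $j$ in copy $\rho$, minus $\beta_j^\rho$. The output $y$ evaluates the program's outputs on $\tilde v^1$. The output $e$ lists the program's checks on $\tilde v^1$, together with all differences $\tilde v_j^1-\tilde v_j^2$. The hidden layers have depth and width at most $2\ell$. For rational data, $R$ and all offsets can be chosen with polynomial bit length, so the construction takes polynomial time.

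**Items 1 and 2.** Given a mask of the program, apply it to the work neurons in both copies and leave the rails live. Since $\beta_j^\rho>R$, every rail carries its signal plus its offset. The network therefore computes $(f^0,0)$ when unmasked, and $(f^j,0)$ under a suitable mask. Lemma 1 supplies the remaining members of $\mathcal H$.

**Items 3 and 4.** Let $M$ be an extended mask that keeps the output weights. Let $Z$ contain those $j\le d$ whose weight from $x_j$ to rail $j$ of copy 1 is deleted. Define a mask $M^*$ of the program as follows. If $M$ deletes a nonzero weight entering or leaving $t_j^1$, make neuron $j$ inactive. Otherwise, give it the state of $t_j^1$. Neither $Z$ nor $M^*$ depends on $x$.

Fix $x$ with $e_M(x)=0$, and let $v_j^*$ and $z_j^*$ be the program's values under $M^*$ at $x^Z$. We show by induction on $j$ that, in both copies,
$$\text{every neuron of rail }j\text{ returns }v_j^*+\beta_j^\rho.\tag{7}$$

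Let $\iota^\rho$ be the value delivered to the start of the rail, before its offset is added. Each later neuron of the rail either copies its predecessor or returns zero. Thus either the rail ends in zero and $\tilde v_j^\rho=-\beta_j^\rho$, or all its neurons return $\iota^\rho+\beta_j^\rho$ and $\tilde v_j^\rho=\iota^\rho$.

For $j\le d$, we have $\iota^\rho\in\{0,x_j\}$. For $j>d$, let $E_\rho$ index the deleted nonzero weights entering $t_j^\rho$. By the induction hypothesis, $\iota^\rho$ is either zero or
$$z_j^*-\sum_{i\in E_\rho}w_{ji}v_i^*-\sum_{i\in E_\rho}w_{ji}\beta_i^\rho.$$
In every case, we have written
$$\tilde v_j^\rho=s^\rho-\sum_i\lambda_i^\rho\beta_i^\rho,$$
where $|s^\rho|\le2\ell R^2$ and each $\lambda_i^\rho$ is zero or has magnitude in $[1/R,R]$.

The equality $\tilde v_j^1=\tilde v_j^2$ forces every $\lambda_i^\rho$ to vanish. To see this, recall that the offsets are distinct powers of $\Lambda$, and suppose that $\Lambda^k$ is the largest with a nonzero coefficient. Its term has magnitude at least $\Lambda^k/R=7\ell R^2\Lambda^{k-1}$. All other terms together have magnitude at most $2\ell R\Lambda^{k-1}+4\ell R^2$, which is smaller.

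It follows that neither rail ends in zero, and that $\iota^1=0$ whenever $E_1\ne\emptyset$. By the definitions of $Z$ and $M^*$, we get $\iota^1=v_j^*$. The equality of the two copies gives $\iota^2=v_j^*$, which proves (7).

Hence all checks of the program vanish under $M^*$ at $x^Z$, and $y_M(x)$ is the program's output there. Lemma 5 gives $h\in\mathcal H$, depending only on $M^*$, with $y_M(x)=h(x^Z)$. This is item 3. Finally, (7) shows that every neuron in the last hidden layer is nonzero whenever $e_M(x)=0$, which is item 4. □
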